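\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\va}{\bm a}
\newcommand{\vb}{\bm b}
\newcommand{\vc}{\bm c}
\newcommand{\tB}{\widetilde B}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{Identifiability of Exploratory Bi-factor Analysis:\\ Necessary and Sufficient Conditions}
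\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exploratory bi-factor analysis seeks a general factor, a partition of the observed variables, and one group factor for each part. With correlated group factors, \cite{qiao2025} showed that the solution is unique under a condition on the loadings, provided that the unique variances are assumed to be identified. We remove this assumption and give three explicit conditions on the true parameters. They are necessary for identifiability in every model. They are also sufficient once one of two integer indices of the loading matrix reaches a small threshold, and neither threshold can be lowered. When loading ratios differ within groups, the result covers every model with $J\ge G+5$, where $J$ is the number of variables and $G$ the number of groups. Competing solutions may have any partition, groups of any size, and fewer group factors. We also determine exactly when the common covariance matrix has a unique bi-factor decomposition, and we classify all group sizes: each design is identifiable either almost everywhere or nowhere. In particular, two variables per group are generically enough if and only if there are at least four groups.

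\bigskip
\noindent Keywords: Bi-factor model, exploratory bi-factor analysis, identifiability, generic identifiability, equivalent models
\end{abstract}

\section{Introduction}\label{sec:intro}

In the bi-factor model of \cite{holzinger1937}, each observed variable measures a general factor and one of $G$ group factors. Its extended, or oblique, version lets the group factors correlate with one another. A confirmatory analysis takes the assignment of variables to groups as given. An exploratory analysis estimates it, either approximately by rotation \citep{jennrich2011,jennrich2012} or exactly by constrained optimisation \citep{qiao2025}. An estimated assignment can be interpreted only if no other bi-factor model produces the same covariance matrix.

Most identifiability theory for structured factor models assumes that the structure is known. \cite{fang2021} studied confirmatory bi-factor models, including the extended model. \cite{sturma2025} gave graphical criteria for generic identifiability with a known loading pattern and independent factors. \cite{cui2026} characterised the prescribed block designs and orthogonality constraints that identify a model whose factor scores are treated as parameters. These results do not compare different partitions of the variables. A separate literature concerns the identification of the unique variances \citep{anderson1956,bekker1997}. Its standard tool, the row-deletion condition of Anderson and Rubin, requires at least three variables on every factor.

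For an unknown partition and correlated group factors, the closest result is Theorem~1 of \cite{qiao2025}. It has two limitations. First, it assumes that all bi-factor solutions have the same unique variances. This is a large part of what has to be proved, and the personality data in that paper needed a second theorem, tailored to one structure and to a restricted class of competitors. Second, its condition on the loadings is only sufficient. The later theory for hierarchical models \citep{qiao2026} also assumes that the unique variances are identified, and it concerns orthogonal factors.

This paper makes three contributions. First, we give a necessary and sufficient condition for identifiability, with no assumption on the identification of the unique variances, for all models outside an explicit class of small or nearly proportional ones (Theorem~\ref{thm:main}). Part of the condition excludes a mechanism, called regrouping, that changes the partition and can occur with any number of groups. Second, in the setting of \cite{qiao2025}, we replace their loading condition by a necessary and sufficient one, with no exceptional class (Theorem~\ref{thm:common}). Third, we settle generic identifiability for every choice of group sizes (Theorem~\ref{thm:generic}).

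Section~\ref{sec:main} states the results. Section~\ref{sec:ex} applies them to two constructed examples and to the personality data, and Section~\ref{sec:diss} describes what remains open. All proofs are in the appendix.

\section{Identifiability of Exploratory Bi-factor Models}\label{sec:main}

\subsection{Bi-factor Model Structure and Loading Ratios}

We call $(\Lambda,\Phi,\Psi)$ a \emph{bi-factor triple} if
\begin{itemize}
\item $\Lambda$ is a $J\times(G+1)$ matrix with at most one nonzero among the last $G$ entries of each row;
\item $\Phi$ is a positive definite correlation matrix with $\phi_{1k}=0$ for $k\ne1$;
\item $\Psi$ is a diagonal matrix.
\end{itemize}
Columns of $\Lambda$ may vanish, so models with fewer than $G$ group factors are included.

The true parameters form a bi-factor triple, which we write as
\[
\Lambda^*=(\va,B),\qquad \Phi^*=\diag(1,R),\qquad C^*=\va\va^\top+BRB^\top,\qquad \Sigma^*=C^*+\Psi^*,
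\]
where $\Psi^*$ has a positive diagonal. As in \cite{qiao2025}, row $j$ of $B$ has exactly one nonzero entry, denoted by $b_j$, and the supports $\cB_1,\ldots,\cB_G$ of the columns $\vb_1,\ldots,\vb_G$ of $B$ are nonempty. These supports are the true groups. Let $n_g=|\cB_g|$. A group with $n_g=2$ is a \emph{doublet}. We write $\Omega=(\omega_{gh})=R^{-1}$, use $e_g$ for a coordinate vector, and denote submatrices by $A[\mathcal S_1,\mathcal S_2]$.

A \emph{solution} is a bi-factor triple with $\Lambda\Phi\Lambda^\top+\Psi=\Sigma^*$. It is \emph{equivalent to the truth} if $\Lambda=\Lambda^*PD$ and $\Phi=DP^\top\Phi^*PD$ for a permutation matrix $P$ with $P_{11}=1$ and a diagonal matrix $D$ of signs. In that case $\Psi=\Psi^*$. The model is \emph{identifiable} if every solution is equivalent to the truth. This says that every global minimiser of the constrained fitting problem of \cite{qiao2025} recovers the truth when the input is $\Sigma^*$. It also implies that $G$ is the smallest number of group factors that fits $\Sigma^*$.

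The \emph{ratio} of variable $j$ is $\rho_j=a_j/b_j$. The variables of one group that share a ratio form a \emph{ratio class}. Let $m_g$ be the number of ratio classes in $\cB_g$, and let $\mu_g$ be the size of the largest. The set of non-proportional groups is
\[
\cH=\{g:m_g\ge2\},
\]
which is the set $\cH^*$ of \cite{qiao2025}. In this notation, their Theorem~1 gives identifiability under two assumptions:
\begin{itemize}
\item[(Q1)] every solution has $\Psi=\Psi^*$;
\item[(Q2)] $|\cH|\ge2$, and $m_g=n_g\ge3$ for some $g$.
\end{itemize}

\subsection{Necessary and Sufficient Conditions}

We measure the departure from proportional loadings by two indices,
\[
\nu_1=\sum_{g=1}^G(n_g-\mu_g),\qquad \nu_2=\sum_{g=1}^G\bigl(n_g-\max\{2,\mu_g\}\bigr).
\]
If the ratios within each group are distinct, then $\nu_1=J-G$ and $\nu_2=J-2G$. For each group, define a subspace of $\mathbb R^G$ by
\[
W_g=\spn\{e_g,\Omega e_g\}\ \text{ if } n_g=2,\qquad W_g=\spn\{e_g\}\ \text{ otherwise}.
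\]

The next definition describes how a different partition can arise. The common part of a combination $y$ of at most two variables becomes the new general factor. Ratio classes are then joined differently, the doublets in a set $\cA$ adjust their unique variances, and the variables in a set $\cZ$ receive group factors of their own.

\begin{definition}\label{def:regroup}
Let $\cA\subset\cH$ be a set of doublets and $\cZ$ a set of variables outside these doublets; either set may be empty. Let $\cY$ be the set of all remaining variables. Let $y\in\mathbb R^J$ be supported on at most two variables of $\cY$, put $\kappa=\va^\top y$ and $z=B^\top y$, and suppose that $z\ne0$. We call $(\cA,\cZ,y)$ a \emph{regrouping} if the following hold.
\begin{itemize}
\item[(R1)] One of two cases occurs.

\emph{Merger:} $\cH\setminus\cA=\{h\}$, $m_h=2$, and each variable in $\cZ$ forms a ratio class of $\cB_h$ by itself.

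\emph{Exchange:} $\cH\setminus\cA=\{h,l\}$ with $h\neq l$ and $m_h=m_l=2$, $\cZ=\emptyset$, $z$ vanishes outside $\{h,l\}$, and the ratios of the two groups can be labelled $r_h,\bar r_h$ and $r_l,\bar r_l$ so that
\begin{equation}\label{eq:exchange}
\kappa=r_hz_h+r_lz_l=\bar r_hz_h+\bar r_lz_l .
\end{equation}
\item[(R2)] For each $g\in\cA$, with $\cB_g=\{i,j\}$, there is a number $\gamma_g$ such that
\[
\Omega e_g=\omega_{gg}(e_g-\gamma_gz)\quad\text{and}\quad q_g:=\omega_{gg}(\rho_i-\kappa\gamma_g)(\rho_j-\kappa\gamma_g)\ne0 .
\]
\item[(R3)] The matrix $\diag(1/q_g:g\in\cA)+s\bm1\bm1^\top$ is positive definite. Here $s=1-\va[\cY]^\top C^*[\cY,\cY]^+\va[\cY]$ is the residual variance of the general factor given the common parts of the variables in $\cY$, and $^+$ denotes the Moore--Penrose inverse.
\end{itemize}
When $\cA=\emptyset$, (R2) and (R3) are vacuous.
\end{definition}

\begin{condition}\label{c:size}
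Every group has at least two variables, and the factor of every doublet has a nonzero correlation with some other group factor.
\end{condition}

\begin{condition}\label{c:inter}
$\bigcap_{g\in\cH}W_g=\{0\}$, where an empty intersection is $\mathbb R^G$.
\end{condition}

\begin{condition}\label{c:regroup}
There is no regrouping.
\end{condition}

\begin{theorem}\label{thm:main}
\textup{(a)} Every identifiable model satisfies Conditions~\ref{c:size}--\ref{c:regroup}.

\textup{(b)} Suppose that $\nu_1\ge5$ or $\nu_2\ge3$. Then the model is identifiable if and only if Conditions~\ref{c:size}--\ref{c:regroup} hold.
\end{theorem}

The two parts are proved in Appendices~\ref{app:nec} and~\ref{app:suf}. Section~\ref{sec:sharp} shows that part (b) fails for a model with $\nu_1=4$ and $\nu_2=2$.

\begin{remark}
Condition~\ref{c:size} is the familiar two-indicator rule \citep{bollen1989}, and we do not claim its necessity as new; see also Theorem~3 of \cite{fang2021}. Condition~\ref{c:inter} prevents a continuous movement of the general factor with the partition held fixed. It implies $|\cH|\ge2$, and it holds whenever two groups in $\cH$ have at least three variables each. Failures of these two conditions would also affect a confirmatory analysis. The main content of the theorem is that, among all partitions and all unique variances, regrouping is the only further obstruction.
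\end{remark}

\begin{remark}\label{rem:check}
A regrouping requires $m_g\le2$ for every $g$. Condition~\ref{c:regroup} therefore holds as soon as one group contains three different ratios, and in particular under (Q2). In general it is a finite check once Conditions~\ref{c:size} and~\ref{c:inter} hold. The set $\cA$ omits at most two elements of $\cH$. If $\cA=\emptyset$, a regrouping exists exactly when $|\cH|=2$ and both groups have two ratio classes. If $g\in\cA$, then (R2) determines $z$ up to an irrelevant scale from column $g$ of $\Omega$, and finitely many values of $\kappa$ remain.
\end{remark}

\begin{remark}\label{rem:positive}
Like the optimisation problem of \cite{qiao2025}, we put no sign restriction on a competing $\Psi$. All sufficiency statements remain true if $\Psi$ must be positive. So does the necessity of Conditions~\ref{c:size} and~\ref{c:inter}, because the competing solutions can be taken arbitrarily close to the truth. A regrouping with $\cA=\cZ=\emptyset$ leaves $\Psi^*$ unchanged. Any other regrouping shifts $\Psi^*$ by a matrix that does not depend on $\Psi^*$, so it gives a positive solution whenever the true unique variances are large enough. The three results below hold under either convention.
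\end{remark}

In many applications the criterion reduces to its first condition.

\begin{corollary}\label{cor:three}
Suppose that at least three groups in $\cH$ have three or more variables. Then the model is identifiable if and only if Condition~\ref{c:size} holds.
\end{corollary}

\cite{qiao2025} propose verifying (Q1) through the requirement that $|\cH|\ge3$ and all $n_g\ge3$. By Corollary~\ref{cor:three}, that requirement alone gives identifiability, without (Q2). The next theorem gives the exact replacement for (Q2), whatever the values of $\nu_1$ and $\nu_2$.

\begin{theorem}\label{thm:common}
Every solution with $\Psi=\Psi^*$ is equivalent to the truth if and only if
\begin{equation}\label{eq:common}
|\cH|\ge3,\qquad\text{or}\qquad |\cH|=2\ \text{ and }\ \max_g m_g\ge3 .
\end{equation}
In particular, under \textup{(Q1)} the model is identifiable if and only if \eqref{eq:common} holds.
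\end{theorem}

Corollary~\ref{cor:three} and Theorem~\ref{thm:common} are proved in Appendix~\ref{app:common}.

\subsection{Group Sizes and Generic Identifiability}

When a scale is designed, the group sizes are known but the parameters are not. The following theorem decides identifiability from the sizes alone, up to a null set.

\begin{theorem}\label{thm:generic}
Fix the true partition. Suppose that $n_g\ge2$ for all $g$ and that
\begin{equation}\label{eq:sizes}
G\ge4,\qquad\text{or}\qquad G=3\text{ and }J\ge7,\qquad\text{or}\qquad G=2\text{ and }n_1,n_2\ge3 .
\end{equation}
Then the model is identifiable for Lebesgue almost all loadings and correlations. More precisely, it is identifiable whenever
\begin{itemize}
\item[\textup{(i)}] the ratios within each group are distinct and $\Omega$ has no zero entry;
\item[\textup{(ii)}] if $G\ge4$, then $\det\Omega[\{3,4\},\{1,2\}]\ne0$;
\item[\textup{(iii)}] if the sizes are $(2,2,2,2)$, then $\det\Sigma^*[\mathcal S^c,\mathcal S]\ne0$ for every set $\mathcal S$ containing exactly one variable of each group.
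\end{itemize}
For all other group sizes, the model is not identifiable at any parameter value.
\end{theorem}

The proof is in Appendix~\ref{app:generic}.

\begin{remark}
With $G+1$ factors, the row-deletion condition of \cite{anderson1956} needs $J\ge2G+3$ and excludes doublets. Theorem~\ref{thm:generic} shows that for $G\ge4$ the partition and all parameters can be recovered from $J=2G$ variables. By Condition~\ref{c:size}, no smaller number is possible.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Two Partitions with the Same Covariance Matrix}

Let $G\ge2$, $\Psi^*=I$ and $b_j=1$ for all $j$. Groups 1 and 2 have four variables each, with general loadings $(1,1,-1,-1)$. Every group $g\ge3$ is a doublet with general loadings $(1,2)$. For distinct $g,g'\ge3$, let
\[
R_{12}=0,\qquad R_{1g}=-R_{2g}=R_{gg'}=1/2 .
\]
Conditions~\ref{c:size} and~\ref{c:inter} hold, and $\nu_2=4$. However, there is an exchange with $\cA=\{3,\ldots,G\}$, $z=e_1-e_2$, $\kappa=0$, $\gamma_g=1/2$, $q_g=4$ and $s=0$.

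In the second solution, the first eight variables are grouped by the sign of $a_j$, the positive ones forming group 1, and they all have group loading $\sqrt{3/2}$. The doublets keep their groups, with group loadings $(\sqrt5/2,\sqrt5)$. The general loadings are $-1/\sqrt2$ on $\cB_2$ and $1/\sqrt2$ elsewhere. The group factor correlations are
\[
\widetilde R_{12}=-1/3,\qquad \widetilde R_{1g}=-\widetilde R_{2g}=\sqrt{8/15},\qquad \widetilde R_{gg'}=4/5 .
\]
The unique variances are $1$ for the first eight variables and $(5/4,1/2)$ in each doublet. Thus two proper solutions with different partitions can coexist for any $G\ge2$.

\subsection{Sharpness of the Thresholds}\label{sec:sharp}

Take two groups of three variables, with distinct ratios in each group and $R=I$. Conditions~\ref{c:size}--\ref{c:regroup} hold, $\nu_1=4$ and $\nu_2=2$. Put $c_j=ta_j$ on $\cB_1$ and $c_j=a_j/t$ on $\cB_2$, and keep the group factors uncorrelated. These general loadings reproduce all covariances between the groups. Within a group $\{i,j,l\}$, put $s_{ij}=\Sigma^*_{ij}-c_ic_j$. For $t$ near $1$, the group loadings
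\[
\widetilde b_i=\operatorname{sign}(b_i)\,(s_{ij}s_{il}/s_{jl})^{1/2}
\]
are well defined and satisfy $\widetilde b_i\widetilde b_j=s_{ij}$. Adjusting $\Psi$ gives a continuum of solutions, so neither threshold in Theorem~\ref{thm:main}(b) can be lowered. By Theorem~\ref{thm:generic}, the same loadings are identifiable whenever $R_{12}\ne0$.

\subsection{The Extraversion Scale}

The structure that \cite{qiao2025} estimated for 24 Extraversion items has group sizes $(5,5,4,4,2,2,2)$. Their Theorem~2 establishes its identifiability when the ratios within each large group are distinct and every submatrix of $R$ has full rank. It covers only competitors that satisfy the same rank requirement and have at least two variables in each group.

Corollary~\ref{cor:three} removes both restrictions on competitors and gives an exact answer. If three of the four large groups are non-proportional, the structure is identifiable if and only if each doublet factor correlates with some other group factor. At the reported estimates, all four large groups are non-proportional, and each doublet factor has a correlation of $0.51$ with another group factor.

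\section{Discussions}\label{sec:diss}

For models with $\nu_1\ge5$ or $\nu_2\ge3$, identifiability in exploratory bi-factor analysis can be decided from the group sizes, the loading ratios and the matrix $R$. The identification of the unique variances follows from the criterion and need not be assumed.

The pointwise classification is not complete when $\nu_1\le4$ and $\nu_2\le2$. Such models have at most four non-proportional groups. Theorems~\ref{thm:main}(a), \ref{thm:common} and~\ref{thm:generic} still apply to them. Moreover, by Proposition~\ref{prop:key} below, any second solution under Conditions~\ref{c:size}--\ref{c:regroup} has a loading matrix whose column space does not contain $\va$. Among models with distinct ratios within groups, the only undecided parameter values lie in null sets for the sizes $(3,2,2)$ and $(2,2,2,2)$.

Our results concern the population covariance matrix. It would be useful to know how the sample size needed to recover the partition grows near a regrouping. Another open direction is to allow true variables that load on the general factor only.

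\appendix
\section*{Appendix}
\numberwithin{equation}{section}
\section{Technical Proofs}

\subsection{Notation and Two Lemmas}

For a solution, write $\Lambda=(\vc,\tB)$, $\Phi=\diag(1,\widetilde R)$ and $C=\Lambda\Phi\Lambda^\top$. The supports of the nonzero columns of $\tB$ are the \emph{fitted groups}. Let
\[
\Delta=C^*-C=\diag(\delta_1,\ldots,\delta_J),\qquad T=\{j:\delta_j\ne0\},\qquad K=\ker\Lambda^\top .
\]
Since $Cy=0$ for $y\in K$, we have
\begin{equation}\label{eq:basic}
\Delta y=C^*y=(\va^\top y)\va+BRB^\top y\qquad(y\in K).
\end{equation}
The matrices $C$ and $C^*$ agree on $T^c\times T^c$, and $\Phi$ and $\Phi^*$ are positive definite. Hence $\Lambda[T^c,:]$ and $\Lambda^*[T^c,:]$ have the same rank, which we denote by $k$. We use three elementary facts.
\begin{itemize}
\item[(F1)] The support of a vector in $\col B$ is a union of true groups. The support of a vector in $\col\tB$ is a union of fitted groups.
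\item[(F2)] For $j\in\cB_g$, entry $j$ of $\theta_0\va+B\theta$ is $b_j(\theta_0\rho_j+\theta_g)$. If $\theta_0\ne0$, the zero set of this vector within a true group is therefore empty or a single ratio class. Its support then meets every group in $\cH$ and has at least $\nu_1$ elements. In particular, $\Lambda^*$ has rank $G+1$ when $\cH\ne\emptyset$.
\item[(F3)] The space $\ker\tB^\top$ is spanned by vectors with at most two nonzero entries. The same holds after any rows of $\tB$ are deleted.
\end{itemize}

\begin{lemma}\label{lem:same}
Suppose that $\cH\ne\emptyset$ and that a solution has $C=C^*$. Then one of the following holds.
\begin{itemize}
\item[\textup{(i)}] The solution is equivalent to the truth, and so $\col\tB=\col B$.
\item[\textup{(ii)}] $\cH=\{h\}$, and either $m_h=2$ or $B^\top y\in\spn\{e_h\}$ for all $y\in\ker\tB^\top$.
\item[\textup{(iii)}] $\cH=\{h,l\}$ with $h\ne l$ and $m_h=m_l=2$. For all $y\in\ker\tB^\top$, the vector $z=B^\top y$ vanishes outside $\{h,l\}$ and satisfies \eqref{eq:exchange} with $\kappa=\va^\top y$.
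\end{itemize}
\end{lemma}

\begin{proof}
As $C^*$ has rank $G+1$, the matrix $\Lambda$ has full column rank and $\col\Lambda=\col\Lambda^*$. Each column of $\tB$ is thus a nonzero vector $\theta_0\va+B\theta$. Call it \emph{mixed} if $\theta_0\ne0$, and let $p$ be the number of mixed columns.

Suppose that $p=0$. The $G$ fitted groups are disjoint nonempty unions of true groups, so the columns of $\tB$ are nonzero multiples of $\vb_1,\ldots,\vb_G$ in some order. Choose $x$ with $B^\top x=0$ and $\va^\top x=1$. Then $Cx=C^*x$ reads $(\vc^\top x)\vc=\va$. Multiplying by $x^\top$ gives $(\vc^\top x)^2=1$, so $\vc=\pm\va$. Hence $\tB\widetilde R\tB^\top=BRB^\top$. The unit diagonals of $R$ and $\widetilde R$ force the multiples to be $\pm1$, and (i) follows.

Suppose that $p\ge1$. A mixed column meets every group in $\cH$, so by (F1) the unmixed columns avoid these groups. Hence $G-p\le G-|\cH|$, that is, $|\cH|\le p$. If $p\ge2$, take two mixed columns. Their supports are disjoint, so their zero sets cover each $\cB_g$ with $g\in\cH$. By (F2), $m_g=2$, and each of the two columns vanishes on one ratio class of $\cB_g$ and is nonzero on the other. Their supports then cover $\cB_g$, so there is no third mixed column and $p=2$. If $p=2$ and $|\cH|=1$, we obtain (ii).

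It remains to consider $p=|\cH|\in\{1,2\}$. The unmixed columns are then nonzero multiples of the vectors $\vb_g$ with $g\notin\cH$, one for each such $g$. So $B^\top y$ vanishes outside $\cH$ for $y\in\ker\tB^\top$. For $p=1$ this gives (ii). For $p=2$, the mixed columns equal
\[
\va-r_h\vb_h-r_l\vb_l\qquad\text{and}\qquad \va-\bar r_h\vb_h-\bar r_l\vb_l,
\]
up to scale and up to combinations of the $\vb_g$ with $g\notin\cH$. Taking inner products with $y$ gives \eqref{eq:exchange}.
\end{proof}

Part (c) of the next lemma is a rank count in the spirit of \cite{anderson1956}.

\begin{lemma}\label{lem:span}
Suppose that a solution has $\va\notin\col\Lambda$. Then:
\begin{itemize}
\item[\textup{(a)}] some $y\in K$ with at most four nonzero entries has $\va^\top y\ne0$, and $\nu_1\le4$;
\item[\textup{(b)}] $T^c$ meets at most one ratio class of each true group;
\item[\textup{(c)}] $\nu_2\le2$.
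\end{itemize}
\end{lemma}

\begin{proof}
Let $y^1,y^2,\ldots$ span $\ker\tB^\top$ as in (F3). If they are all orthogonal to $\vc$, they span $K$. Otherwise we may assume $\vc^\top y^1\ne0$, and the vectors $(\vc^\top y^1)y^i-(\vc^\top y^i)y^1$ span $K$. In both cases $K$ is spanned by vectors with at most four nonzero entries. Since $\va\notin\col\Lambda=K^\perp$, one of them, say $y$, has $\va^\top y\ne0$. By \eqref{eq:basic}, (F2) applies to $\Delta y$. This vector has at most four nonzero entries and vanishes on $T^c$, which proves (a) and (b).

Let $\tau$ be the number of true groups contained in $T$. By (b), $k=G-\tau$. The kernel of $\Delta$ on $K$ consists of the vectors of $K$ supported in $T^c$, and it has dimension $|T^c|-k$. Thus
\[
\dim\Delta K\ge(J-G-1)-(|T^c|-k)=|T|-\tau-1 .
\]
By \eqref{eq:basic}, every vector in $\Delta K$ has the form $\Lambda^*\theta$ with $\Lambda^*[T^c,:]\theta=0$. Thus $\dim\Delta K\le G+1-k=\tau+1$. Combining the two bounds and using (b) again,
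\[
2\ge|T|-2\tau=\sum_{g:\,\cB_g\subset T}(n_g-2)+\sum_{g:\,\cB_g\not\subset T}|\cB_g\cap T|\ge\nu_2 . \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{app:nec}

To construct a solution it suffices to match the off-diagonal entries of $\Sigma^*$, since $\Psi$ absorbs the diagonal. Only finitely many solutions are equivalent to the truth, so a nonconstant continuous family of solutions disproves identifiability.

\paragraph{Condition~\ref{c:size}.}
If $\cB_g=\{j\}$, multiply $b_j$ by $t$ and divide the off-diagonal entries of row and column $g$ of $R$ by $t$. If $\cB_g=\{i,j\}$ and $Re_g=e_g$, replace $(b_i,b_j)$ by $(tb_i,b_j/t)$. For $t$ near $1$, each change gives a nonconstant family of solutions.

\paragraph{Condition~\ref{c:inter}.}
Let $z\ne0$ lie in $W_g$ for all $g\in\cH$, and put $\beta=Rz$. For $g\in\cH$, write $z=p_ge_g+p_g'\Omega e_g$, with $p_g'=0$ unless $g$ is a doublet. Then
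\begin{equation}\label{eq:beta}
\beta_h=p_gR_{gh}\quad\text{for all }h\ne g,\text{ and also for }h=g\text{ if }p_g'=0 .
\end{equation}
For distinct $g,h\in\cH$, it follows that $p_g\beta_g=p_gp_hR_{gh}=p_h\beta_h$. Let $\alpha$ be the common value of $p_g\beta_g$ on $\cH$, with $\alpha=0$ if $\cH=\emptyset$. For small $t$, put $\kappa_t=(1-\alpha t^2)^{1/2}$ and
\[
\vc=\kappa_t\va+tB\beta,\qquad
\widetilde{\vb}_g=\begin{cases}\kappa_t\vb_g-tp_g\va_g,&g\in\cH,\\ \vb_g,&g\notin\cH.\end{cases}
\]
Here $\va_g$ agrees with $\va$ on $\cB_g$ and is zero elsewhere; $\vc_g$ is defined likewise. For $h\notin\cH$, let $r_h$ be the ratio of the group, so that $\va_h=r_h\vb_h$. We choose a symmetric matrix $M$ so that
\begin{equation}\label{eq:block}
\vc_g\vc_h^\top+M_{gh}\widetilde{\vb}_g\widetilde{\vb}_h^\top=\va_g\va_h^\top+R_{gh}\vb_g\vb_h^\top
\end{equation}
for all $g,h$, except possibly on the diagonal in the last case below.
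\begin{itemize}
\item Let $g,h\in\cH$, with $g\ne h$ or $p_g'=0$. Take $M_{gh}=R_{gh}$. By \eqref{eq:beta}, the terms in $\va_g\vb_h^\top$ and $\vb_g\va_h^\top$ cancel. The coefficient of $\va_g\va_h^\top$ is $\kappa_t^2+t^2p_gp_hR_{gh}=1$. That of $\vb_g\vb_h^\top$ is $t^2\beta_g\beta_h+\kappa_t^2R_{gh}=R_{gh}$, because $\beta_g\beta_h=\alpha R_{gh}$.
\item Let $g\in\cH$ and $h\notin\cH$. Take $M_{gh}=\kappa_tR_{gh}-t\beta_gr_h$. The relations $\beta_h=p_gR_{gh}$ and $p_g\beta_g=\alpha$ give
\[
(\kappa_tr_h+t\beta_h)(\kappa_t\va_g+t\beta_g\vb_g)+M_{gh}(\kappa_t\vb_g-tp_g\va_g)=r_h\va_g+R_{gh}\vb_g ,
\]
which yields \eqref{eq:block} on multiplying by $\vb_h^\top$.
\item Let $g,h\notin\cH$. Take $M_{gh}=R_{gh}+r_gr_h-(\kappa_tr_g+t\beta_g)(\kappa_tr_h+t\beta_h)$.
\item Let $g=h\in\cH$ with $p_g'\ne0$, so that $\cB_g=\{i,j\}$. Take $M_{gg}=(\Sigma^*_{ij}-c_ic_j)/(\widetilde b_i\widetilde b_j)$, which matches the only off-diagonal covariance in the block.
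\end{itemize}
The matrix $M$ is continuous in $t$ and equals $R$ at $t=0$, so it is positive definite for small $t$. Rescale it to a correlation matrix and absorb the scales into the $\widetilde{\vb}_g$. The resulting family of solutions is nonconstant, since $\vc$ has derivative $B\beta\ne0$ at $t=0$. If all $p_g'$ vanish, these solutions have $\Psi=\Psi^*$.

\paragraph{Condition~\ref{c:regroup}.}
Let $f_0,f_1,\ldots,f_G$ be Euclidean vectors with Gram matrix $\Phi^*$, and put $v_j=b_j(\rho_jf_0+f_g)$ for $j\in\cB_g$. The Gram matrix of the $v_j$ is $C^*$. Given a regrouping, let
\[
u=\sum_jy_jv_j=\kappa f_0+\sum_hz_hf_h,\qquad \cE=\spn\{v_j:j\in\cY\}.
\]
Then $0\ne u\in\cE$. Write $f_0=\hat f+\check f$ with $\hat f\in\cE$ and $\check f\perp\cE$, so that $\|\check f\|^2=s$.

We first show that, modulo $u$, the vectors $v_j$ with $j\in\cY$ lie on $G-|\cA|-|\cZ|$ linearly independent lines. Each ratio class is represented by one vector $\rho f_0+f_g$. In a merger, $\cY$ consists of $G-|\cA|-|\cZ|+1$ classes, whose vectors are independent. The vector $u$ is a combination of at most two of them. Modulo $u$, either two become parallel or one vanishes, which gives the claim. In an exchange, $\cY$ consists of $G-|\cA|+2$ classes, and $\dim\cE=G-|\cA|+1$. Equation~\eqref{eq:exchange} implies $z_hz_l\ne0$ and
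\[
u=z_h(r_hf_0+f_h)+z_l(r_lf_0+f_l)=z_h(\bar r_hf_0+f_h)+z_l(\bar r_lf_0+f_l).
\]
So two disjoint pairs of class vectors become parallel. The resulting $G-|\cA|$ lines span a space of that dimension and are therefore independent.

For $g\in\cA$, let $\eta_g=f_g-\gamma_g\sum_hz_hf_h=\omega_{gg}^{-1}\sum_h\omega_{hg}f_h$. This vector is orthogonal to $f_0$ and to every $f_h$ with $h\ne g$. Since $z$ vanishes on $\cA$, the $\eta_g$ are mutually orthogonal, and $\|\eta_g\|^2=1/\omega_{gg}$. With $d_j=\rho_j-\kappa\gamma_g$, we have
\begin{equation}\label{eq:decomp}
v_j=b_j(\gamma_gu+d_jf_0+\eta_g)\qquad(j\in\cB_g).
\end{equation}
By (R3), an enlarged Euclidean space contains independent vectors $\xi_g\perp\cE$, $g\in\cA$, with Gram matrix $\diag(1/q_g)+s\bm1\bm1^\top$. Define
\[
w_j=v_j\quad(j\in\cY),\qquad w_j=b_j\{\gamma_gu+d_j(\hat f+\xi_g)\}\quad(j\in\cB_g,\ g\in\cA).
\]
Each $w_j$ has the same projection on $\cE$ as $v_j$. For $i,j$ in different doublets of $\cA$, the components orthogonal to $\cE$ have inner product $b_ib_jd_id_js$ in both systems. For $\cB_g=\{i,j\}$, they have inner product
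\[
b_ib_jd_id_j(s+1/q_g)=b_ib_j(d_id_js+1/\omega_{gg})
\]
in both systems.

For $j\in\cZ$, let $w_j=\hat v_j+\chi_j+\chi_j'$, where $\hat v_j$ is the projection of $v_j$ on $\cE$. Choose $\chi_j\in\spn\{\xi_g\}$ with $\langle\chi_j,\xi_g\rangle=\langle v_j,\check f\rangle$ for all $g\in\cA$. As $v_j\perp\eta_g$, this matches the inner products with the doublets. Choose the $\chi_j'$ independent, orthogonal to $\cE$ and to the $\xi_g$, and such that the inner products between distinct variables of $\cZ$ are matched. This is possible because their lengths may be as large as we please.

Now $\langle w_i,w_j\rangle=\Sigma^*_{ij}$ for all $i\ne j$. The components of the $w_j$ orthogonal to $u$ lie on $G$ independent lines: those found for $\cY$, one for each doublet in $\cA$, and one for each variable in $\cZ$. Take unit vectors on these lines as group factors and $u/\|u\|$ as the general factor. This gives a solution with $\vc=(\kappa\va+BRz)/\|u\|$. Since $z\ne0$ and $\Lambda^*$ has full column rank, $\vc\ne\pm\va$, so the solution is not equivalent to the truth. If $\cA=\cZ=\emptyset$, it has $\Psi=\Psi^*$. \qed

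\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{app:suf}

If $\nu_1\ge5$ or $\nu_2\ge3$, then Lemma~\ref{lem:span} shows that every solution has $\va\in\col\Lambda$. Part (b) therefore follows from part (a) and the next proposition.

\begin{proposition}\label{prop:key}
Under Conditions~\ref{c:size}--\ref{c:regroup}, every solution with $\va\in\col\Lambda$ is equivalent to the truth.
\end{proposition}

\begin{proof}
Condition~\ref{c:inter} gives $|\cH|\ge2$. Suppose that $\cH=\{h,l\}$ with $m_h=m_l=2$. Choose $i\in\cB_h$ and $j\in\cB_l$ with ratios $r_h$ and $r_l$, and let
\begin{equation}\label{eq:quad}
y=\frac{e_i}{b_i(r_h-\bar r_h)}-\frac{e_j}{b_j(r_l-\bar r_l)} .
\end{equation}
Then $(\emptyset,\emptyset,y)$ is an exchange, contrary to Condition~\ref{c:regroup}. Hence \eqref{eq:common} holds. If $T=\emptyset$, Lemma~\ref{lem:same} completes the proof.

Assume that $T\ne\emptyset$. We derive a contradiction by constructing a regrouping. Steps 1 and 2 determine the fitted groups that meet $T$, Step 3 locates the fitted general factor, and Steps 4 and 5 verify (R1)--(R3). Since $\va\in\col\Lambda$, equation \eqref{eq:basic} becomes
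\begin{equation}\label{eq:basic2}
\va^\top y=0,\qquad \Delta y=BRB^\top y\qquad(y\in K).
\end{equation}

\medskip\noindent\emph{Step 1: if $x$ is supported in $\cB_h$ and $\vb_h^\top x=0$, then $\Delta x\in\col\tB$.}

For every such $x$, we have $\Delta x=(\va^\top x)\va-Cx\in\col\Lambda$. Suppose that one of them has $\Delta x\notin\col\tB$. Then $\Delta x=\theta_0\vc+\tB\theta$ with $\theta_0\ne0$, and this vector is supported in $N=\cB_h\cap T$. Hence every $y\in\ker\tB^\top$ that vanishes on $N$ satisfies $\vc^\top y=0$ and lies in $K$.

If a variable $j\notin N$ belonged to no fitted group, then $e_j\in K$. By \eqref{eq:basic2}, $\Delta e_j$ would be a nonzero vector of $\col B$, which is impossible because every true group has at least two variables.

Now let two variables $i,j\notin N$ share a fitted group. Then some $y\in K$ has support $\{i,j\}$. If $B^\top y\ne0$, then \eqref{eq:basic2} and (F1) show that $\{i,j\}$ is a true doublet $\cB_g$. Both $B^\top y$ and $RB^\top y$ are then nonzero multiples of $e_g$, contrary to Condition~\ref{c:size}. So $B^\top y=0$ and $\va^\top y=0$, which means that $i$ and $j$ lie in the same ratio class.

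The number of fitted groups meeting $N^c$ is therefore at least the number of ratio classes meeting $N^c$. There are three cases.
\begin{itemize}
\item If $\cB_h\not\subset T$, we obtain $\sum_{g\ne h}m_g+1\le G$.
\item If $\cB_h\subset T$ and $n_h\ge3$, the vectors $\Delta x$ form a subspace of $\col\Lambda$ of dimension at least two. It contains a nonzero vector of $\col\tB$, so a further fitted group lies inside $N$. Again $\sum_{g\ne h}m_g+1\le G$.
\item If $\cB_h\subset T$ and $n_h=2$, we obtain $\sum_{g\ne h}m_g\le G$.
\end{itemize}
In the first two cases $\cH\subset\{h\}$. In the third, $|\cH|\le2$ and all $m_g\le2$. Each conclusion contradicts \eqref{eq:common}.

\medskip\noindent\emph{Step 2: the fitted groups that meet $T$.}

For any two variables $i,j$ of one true group, there is a vector $x$ as in Step 1 with support $\{i,j\}$. By (F1), $\{i,j\}\cap T$ is a union of fitted groups. Let $j\in\cB_h\cap T$. If $\cB_h\not\subset T$, taking $i\notin T$ shows that $\{j\}$ is a fitted group. If $n_h\ge3$, intersecting two pairs that contain $j$ gives the same conclusion. Otherwise $\cB_h$ is a doublet inside $T$. It either splits into two fitted singletons or is itself a fitted group, whose column in $\tB$ is proportional to $\Delta x$.

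Let $\cA_0$ be the set of true doublets inside $T$ that are also fitted groups. Let $\cZ$ be the set of the other variables of $T$, each of which is a fitted singleton. All other fitted groups lie in $T^c$, and their number $G_0$ satisfies $G_0\le G-|\cA_0|-|\cZ|$.

Let $\tau_0$ be the number of true groups contained in $\cZ$. Put $\varepsilon=1$ if $T^c$ meets two ratio classes of some true group, and $\varepsilon=0$ otherwise. Computing $k$ from $\Lambda^*$ gives $k=G-|\cA_0|-\tau_0+\varepsilon$, and computing it from $\Lambda$ gives $k\le G_0+1$. Hence
\begin{equation}\label{eq:count}
1\ge k-G_0\ge|\cZ|-\tau_0+\varepsilon .
\end{equation}
Every true group that meets $\cZ$ contributes at least one to $|\cZ|-\tau_0$. Consequently,
\begin{equation}\label{eq:Z}
\text{if }\cZ\ne\emptyset,\text{ then }\varepsilon=0\text{ and }\cZ\text{ is a single variable or a true doublet.}
\end{equation}
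In that case, the only group of $\cH$ that can lie outside $\cA_0$ is the one containing $\cZ$, and $|\cH|\ge2$ gives $\cA_0\ne\emptyset$. If $\cZ=\emptyset$, then $\cA_0\ne\emptyset$ because $T\ne\emptyset$.

\medskip\noindent\emph{Step 3: the fitted general factor.}

Write $\va=\kappa\vc+\tB\theta$. For $g\in\cA_0$, let $y^g$ have entries $b_j/\delta_j$ on $\cB_g$ and zeros elsewhere. Then $\Delta y^g=\vb_g$. The fitted column of this doublet is proportional to $\Delta x$ with $\vb_g^\top x=0$, so $\tB^\top y^g=0$. It follows that $\va^\top y^g=\kappa\,\vc^\top y^g$ and
\[
Be_g=(C^*-C)y^g=(\vc^\top y^g)(\kappa\va-\vc)+(\vb_g^\top y^g)BRe_g .
\]
If $\vc^\top y^g=0$, then $Re_g$ is a multiple of $e_g$, contrary to Condition~\ref{c:size}. So $\vc^\top y^g\ne0$, and $\vc=\kappa\va+BRz$ for a unique $z\in\mathbb R^G$. Substituting, cancelling $B$ and multiplying by $\Omega$, we get
\begin{equation}\label{eq:omega}
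\Omega e_g=(\vb_g^\top y^g)e_g-(\vc^\top y^g)z\qquad(g\in\cA_0).
\end{equation}
Thus $z\in W_g$ for all $g\in\cA_0$, and $z\ne0$ by Condition~\ref{c:size}.

Put $\cA=\cA_0\cap\cH$. By Condition~\ref{c:inter}, $\cH\setminus\cA\ne\emptyset$. A group in $\cH\setminus\cA$ either meets $\cZ$ or lies in $T^c$, and in the latter case $\varepsilon=1$. Either way, \eqref{eq:count} gives $k=G_0+1$. Hence $\vc[T^c]\notin\col\tB[T^c,:]$. By (F3), there is a vector $y$, supported on at most two variables of $T^c$, with $\tB^\top y=0$ and $\vc^\top y=1$. Since $\Delta y=0$,
\[
\vc=Cy=C^*y=(\va^\top y)\va+BRB^\top y .
\]
As $\Lambda^*$ has full column rank, $\kappa=\va^\top y$ and $z=B^\top y$. In particular, $z$ vanishes on $\cA_0$. The set $\cY$ of Definition~\ref{def:regroup} consists of $T^c$ and the doublets in $\cA_0\setminus\cA$, so it contains the support of $y$.

\medskip\noindent\emph{Step 4: $(\cA,\cZ,y)$ satisfies \textup{(R1)}.}

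Suppose that $\cZ\ne\emptyset$, and let $\cB_h$ be the group containing it. By \eqref{eq:Z}, $\cH\setminus\cA=\{h\}$. Either $\cB_h=\cZ$ is a doublet, or $\cZ$ is one variable and the rest of $\cB_h$ has a common ratio. As $m_h\ge2$, both cases are mergers.

Suppose that $\cZ=\emptyset$. From the true and the fitted triple, delete the variables in $T$ and the group factors of the doublets in $\cA_0$. The reduced triples have the same number of factors and the same common covariance matrix, and the non-proportional true groups are those in $\cH\setminus\cA$. Apply Lemma~\ref{lem:same} to them. Case (i) is impossible, because $\tB^\top y=0$ and $B^\top y\ne0$. In case (ii), $z\in\spn\{e_h\}\subset W_h$ would contradict Condition~\ref{c:inter}, so $m_h=2$ and we have a merger. Case (iii) is an exchange.

\medskip\noindent\emph{Step 5: $(\cA,\cZ,y)$ satisfies \textup{(R2)} and \textup{(R3)}.}

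Let $g\in\cA_0$ and $\cB_g=\{i,j\}$. Coordinate $g$ of \eqref{eq:omega} gives $\vb_g^\top y^g=\omega_{gg}$. So $\Omega e_g=\omega_{gg}(e_g-\gamma_gz)$ with $\gamma_g=\vc^\top y^g/\omega_{gg}$. Put $d_i=\rho_i-\kappa\gamma_g$ and $\pi_i=b_i^2/(\delta_i\omega_{gg})\ne0$, and similarly for $j$. The identities $\vb_g^\top y^g=\omega_{gg}$ and $\va^\top y^g=\kappa\gamma_g\omega_{gg}$ become
\[
\pi_i+\pi_j=1,\qquad \pi_id_i+\pi_jd_j=0 .
\]
If $g\notin\cH$, then $d_i=d_j$, and so both vanish. If $g\in\cA$, then $d_i\ne d_j$, so neither vanishes and $\pi_i=d_j/(d_j-d_i)$. This proves (R2), and it shows that
\begin{equation}\label{eq:delta}
\delta_i=b_i^2(1-d_i/d_j)/\omega_{gg}\qquad(g\in\cA).
\end{equation}

We now use the vectors $v_j$, $u$ and $\eta_g$ of Appendix~\ref{app:nec}. The decomposition \eqref{eq:decomp} and the orthogonality properties of the $\eta_g$ hold for all $g\in\cA_0$, by the same calculation. Let $\cE_0=\spn\{v_j:j\in T^c\}$, which contains $u$. For $g\in\cA_0\setminus\cA$ we have $d_i=d_j=0$, so adding this doublet to $T^c$ enlarges $\cE_0$ only by $\eta_g$. That vector is orthogonal to $\cE_0$ and to $f_0$. Hence $s$ equals the squared distance from $f_0$ to $\cE_0$.

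Choose one variable from each doublet in $\cA$, and let $\mathcal I$ be the set of chosen variables. Consider the Schur complement
\[
C^*[\mathcal I,\mathcal I]-C^*[\mathcal I,T^c]\,C^*[T^c,T^c]^+\,C^*[T^c,\mathcal I].
\]
It is the Gram matrix of the components of the $v_i$, $i\in\mathcal I$, orthogonal to $\cE_0$. By \eqref{eq:decomp}, its entry for $i\in\cB_g$ and $i'\in\cB_{g'}$ is $b_ib_{i'}(sd_id_{i'}+1_{\{g=g'\}}/\omega_{gg})$. The corresponding Schur complement of $C$ is obtained by subtracting $\delta_i$ on the diagonal. By \eqref{eq:delta}, its entries are
\[
(b_id_i)(b_{i'}d_{i'})\bigl(s+1_{\{g=g'\}}/q_g\bigr).
\]
Each variable in $\mathcal I$ has a nonzero loading on a fitted group factor on which no other variable of $\mathcal I\cup T^c$ loads. The rows of $\Lambda[\mathcal I,:]$ are therefore independent modulo the row space of $\Lambda[T^c,:]$. As $\Phi$ is positive definite, so is the Schur complement of $C$. Since $b_id_i\ne0$, (R3) follows.

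Thus $(\cA,\cZ,y)$ is a regrouping, which contradicts Condition~\ref{c:regroup}.
\end{proof}

\subsection{Proofs of Corollary~\ref{cor:three} and Theorem~\ref{thm:common}}\label{app:common}

\begin{proof}[Proof of Corollary~\ref{cor:three}]
Necessity is part of Theorem~\ref{thm:main}(a). Under Condition~\ref{c:size}, every term of $\nu_2$ is nonnegative, and each of the three given groups contributes at least one. So $\nu_2\ge3$. Two of these groups have $W_g\cap W_h=\{0\}$, which gives Condition~\ref{c:inter}. A regrouping allows at most two groups in $\cH$ that are not doublets, so Condition~\ref{c:regroup} holds. Theorem~\ref{thm:main}(b) now applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:common}]
Under \eqref{eq:common}, only case (i) of Lemma~\ref{lem:same} is possible. Conversely, suppose that \eqref{eq:common} fails. If $\cH\subset\{h\}$ for some $h$, use the construction for Condition~\ref{c:inter} in Appendix~\ref{app:nec} with $z=e_h$, taking $p_h=1$ and $p_h'=0$ if $h\in\cH$. Otherwise $|\cH|=2$ and both groups have two ratio classes, and we use the exchange \eqref{eq:quad}. In both cases we obtain a solution with $\Psi=\Psi^*$ that is not equivalent to the truth.
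\end{proof}

\subsection{Proof of Theorem~\ref{thm:generic}}\label{app:generic}

\paragraph{The exceptional set is null.}
Each requirement in (i)--(iii) is the nonvanishing of a rational function of the parameters, and none of these functions is identically zero. This is clear for the ratios. The requirements on $\Omega$ hold for almost every positive definite matrix, and they are preserved when its inverse is rescaled to a correlation matrix. At $\va=0$, the determinant in (iii) equals $\pm\det R\prod_jb_j\ne0$.

\paragraph{Identifiability under (i)--(iii).}
By (i), every group belongs to $\cH$, $\nu_1=J-G$, and Condition~\ref{c:size} holds. For Condition~\ref{c:inter}, we show that $W_1\cap W_2=\{0\}$. If $G\ge4$, then (ii) makes $e_1,e_2,\Omega e_1,\Omega e_2$ independent. If $G=3$, label the groups so that $n_1\ge3$; then $e_1\notin\spn\{e_2,\Omega e_2\}$ because $\omega_{32}\ne0$. If $G=2$, then $W_1$ and $W_2$ are the coordinate axes.

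A regrouping would force all groups to be doublets, so that $G\ge4$ and $\cA\ne\emptyset$. By (R2), a column of $\Omega$ would then have at most three nonzero entries, contrary to (i). So Condition~\ref{c:regroup} holds as well.

By Proposition~\ref{prop:key}, it remains to exclude solutions with $\va\notin\col\Lambda$. Suppose that one exists. Lemma~\ref{lem:span}(a) gives $J-G\le4$. By \eqref{eq:sizes}, the sizes are then $(2,2,2,2)$, $(3,2,2)$ or $(3,3)$, and $\nu_1=4$ in each case.

For sizes $(2,2,2,2)$, take $y$ from Lemma~\ref{lem:span}(a). By \eqref{eq:basic} and (F2), its support $\mathcal S$ contains exactly one variable of each group. The rows of \eqref{eq:basic} indexed by $\mathcal S^c$ give $\Sigma^*[\mathcal S^c,\mathcal S]\,y[\mathcal S]=0$, contrary to (iii).

For sizes $(3,2,2)$ and $(3,3)$, we have $J>2G$. Hence three rows of $\tB$ are multiples, possibly zero, of the same coordinate vector. The corresponding rows of $\Lambda$ are dependent, so some nonzero $y\in K$ has at most three nonzero entries. Since $\nu_1=4$, equation \eqref{eq:basic} and (F2) give $\va^\top y=0$ and $\Delta y=BRB^\top y$.

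If $B^\top y=0$, then $y$ is supported in $T^c$. By Lemma~\ref{lem:span}(b) and (i), $T^c$ contains at most one variable of each group, so $B^\top y=0$ forces $y=0$, a contradiction. Hence $\Delta y\ne0$, and by (F1) its support is a single true group $\cB_g$. It follows that $B^\top y$ is a nonzero multiple of $\Omega e_g$, which has no zero entry. The support of $y$ thus contains $\cB_g$ and meets every other group. It has at least $n_g+G-1\ge4$ elements, which is again a contradiction.

\paragraph{All other sizes.}
By Theorem~\ref{thm:main}(a), we may assume Condition~\ref{c:size}, and it suffices to find a nonzero vector that lies in every $W_g$. The remaining cases are $G=1$; $G=2$ with a doublet; and sizes $(2,2,2)$. If $G=1$, take $e_1$. If $G=2$ and $n_2=2$, then $W_2=\mathbb R^2$, and we again take $e_1$. For sizes $(2,2,2)$, the spaces $W_1,W_2,W_3$ are planes in $\mathbb R^3$ with normal vectors
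\[
(0,\omega_{13},-\omega_{12}),\qquad(-\omega_{23},0,\omega_{12}),\qquad(\omega_{23},-\omega_{13},0).
\]
These vectors sum to zero, so the three planes share a nonzero vector. In every case Condition~\ref{c:inter} fails. \qed

\end{document}
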